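# Deep Q-Learning for the Whittle Index on a Large Replay Buffer: Decoupling and a Sharp Overfitting Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep algorithms for the Whittle index, such as QWINN, repeatedly fit a network to targets that the network itself computes from one replay buffer. We analyse this scheme with no bound on the size of the network. We assume uniformly random exploration and finite mutual information between consecutive states, and we let the buffer grow while the number of target updates on it stays bounded.

Our main result is a decoupling theorem. For every training algorithm with finite-precision targets, the targets coincide with conditionally independent labels outside an arbitrarily small fraction of the buffer. This holds for independent transitions and for a single trajectory.

Two consequences follow, at a fixed subsidy, for training methods that are robust to small changes in their labels. First, suppose that the method is asymptotically unbiased in supervised regression and, state by state, passes on at most a fraction $\kappa\le 1$ of the variance of a label perturbation. Then the target map asymptotically contracts with modulus $\gamma\sqrt{1+\kappa}$ whenever this is less than one, and the threshold is optimal. Second, a method that interpolates its data and still generalizes learns the Whittle indices from independent transitions. From a trajectory it solves a different Bellman equation, and its indices can be wrong by an amount of order $1/(1-\gamma)$.

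## 1 Introduction

In a Restless Multi-Armed Bandit Problem (RMABP), a controller activates $M$ out of $N$ Markovian arms at each step. Whittle [27] relaxed this constraint and obtained a priority index for every state of every arm. The index is the subsidy for passivity at which the two actions of a single arm are equally good. Learning it therefore amounts to solving a family of two-action Markov decision processes.

Avrachenkov and Borkar [3] did this by tabular Q-learning on two time scales. Xiong and Li [29] gave a finite-time analysis of a neural version, and Charles-Rebuffé, Gast and Gaujal [8] gave a model-based method. For the discounted criterion, Robledo, Borkar, Ayesta and Avrachenkov [22] introduced QWINN, whose fast time scale is DQN with a target network and a replay buffer. They prove local convergence under the assumption that the map from one target network to the next is a contraction. They check this numerically and leave open the problem of finding general conditions for it.

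The problem is hardest when the network is large enough to overfit. Each target then depends, through the previous networks, on the very transition that it labels. Analyses of fitted Q-iteration remove this dependence by drawing fresh data at each update [14], or control it through the complexity of the function class [1, 10, 20]. Recent work on dependent data [16] and on reweighted regression [26] also uses complexity bounds, which say nothing about a network that can fit its buffer. Results that allow overfitting concern special regressors: averagers [15], overparameterized linear models [9, 28] and random features [7].

We show that the dependence can be removed for any training algorithm. The setting is an arm explored at random whose consecutive states have finite mutual information, and a large buffer reused a bounded number of times.

**Decoupling.** Finite-precision targets can be coupled with conditionally independent labels whose law is the Bellman backup of the networks (Theorem 3.2). Nothing is assumed about the architecture or the optimizer. If training is robust to small changes in the labels, its behaviour in supervised learning carries over to DQN.

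**Contraction.** Suppose that a robust method is asymptotically unbiased in supervised regression and has overfitting coefficient $\kappa\le1$ (Definition 3.5). Then the target map has asymptotic Lipschitz constant at most $\gamma\sqrt{1+\kappa}$ along its runs. Convergence holds for all such methods and arms exactly when $\gamma^2(1+\kappa)<1$ (Theorem 3.7). This is a general condition of the kind sought in [22], and it involves only supervised learning.

**Memorization.** A robust method that interpolates and generalizes, as in benign overfitting [4], learns the Whittle indices from independent transitions. On a trajectory, which is how QWINN collects data, it converges to the solution of a Bellman equation with hindsight (Theorem 3.8). We verify these hypotheses for infinitely wide ReLU networks on high-dimensional inputs. We also give an arm on which they reverse the order of two indices.

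The proof of decoupling combines the method of types [11] with Marton's inequality [19]. The use of entropy to split a measure into nearly independent pieces follows Eldan [13] and Austin [2]. The conclusion resembles state evolution [5], but needs no Gaussian matrix. Information bounds from adaptive data analysis [23] do not give it, because the targets reveal an amount of information proportional to the size of the buffer. Thrun and Schwartz [25] observed that estimation noise and maximization can make Q-learning fail. They postulated a model for that noise, which Section 4.2 derives in an example.

Our contraction is in function space and in the large-buffer limit. We do not bound the spectrum of the Jacobian at a finite buffer size. As in the QWINN analysis of [22], the subsidy is held fixed on the fast time scale.

## 2 Restless Markovian Bandits

### 2.1 Problem formulation and relaxation

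Requiring $M$ active arms only on average, and attaching a multiplier $\lambda$ to this constraint, splits the RMABP into single-arm problems. We consider one arm, with a standard Borel state space $\mathcal S$, a kernel $p(\cdot|s,a)$, a bounded reward $r(s,a)$ and a discount factor $0<\gamma<1$. Action $1$ is active and action $0$ is passive. With $r_\lambda(s,a)=r(s,a)+\lambda(1-a)$, the Bellman equation is

$$
Q^*_\lambda(s,a)=r_\lambda(s,a)+\gamma\int V^*_\lambda(s')\,p(ds'|s,a),\qquad V^*_\lambda=\max_aQ^*_\lambda(\cdot,a).
$$

### 2.2 Whittle index

Let $\Delta_\lambda(s)=Q^*_\lambda(s,1)-Q^*_\lambda(s,0)$. We call the arm *indexable*, with Whittle index $\lambda(s)$, if $\Delta_\lambda(s)$ is positive for $\lambda<\lambda(s)$ and negative for $\lambda>\lambda(s)$. Indexability is used only in statements about indices.

## 3 Learning the Whittle indices from a replay buffer

### 3.1 The algorithm

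As in the experiments of [22], the active arms are chosen uniformly at random. The actions of one arm are then independent, with probabilities $b(1)=M/N$ and $b(0)=1-M/N$, both positive. Write $b_{\min}$ for the smaller one. Let $\mu$ be a stationary law of the state, and let $(S,A,S')$ be a stationary transition.

**Assumption 3.1.** The stationary chain is ergodic, and the mutual information $I((S,A);S')$ is finite.

This assumption is in force throughout. The information is finite for every finite arm, and whenever $p$ has a bounded density with respect to $\mu$. It is infinite for deterministic dynamics with a non-atomic $\mu$.

The network receives an observation $x=(s,\xi)$. The optional features $\xi$ are drawn afresh at each visit, from a law that may depend on $s$ and on the buffer size $n$. We also write $\mu$ for the law of $x$, and identify a set $U\subset\mathcal S$ with $\{x:s\in U\}$.

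The buffer holds $n$ transitions $(x_i,a_i,x_i')$ and is of one of two kinds.

- An **independent buffer** consists of independent stationary transitions. We put $\mu_n=\mu$.
- A **trajectory buffer** consists of consecutive transitions of the stationary chain, stored in a uniformly random order. We let $\mu_n$ be the empirical law of $x_1,\dots,x_n$.

In both cases $\mu_n'$ is the empirical law of $x_1',\dots,x_n'$. Let $D$ consist of the inputs $(x_i,a_i)_{i\le n}$ and a random seed independent of the buffer. A *training method* is a measurable map that takes $D$ and labels $y\in\mathbb R^n$ and returns a function $f_y(x,a)$.

Fix $B\ge\|r_\lambda\|_\infty/(1-\gamma)$ and let $\mathrm{clip}$ be the projection onto $[-B,B]$. For a function $v$ with values in $[-B,B]$, the targets and the *target map* are

$$
y_i(v)=r_\lambda(s_i,a_i)+\gamma v(x_i'),\qquad \Phi v=\mathrm{clip}\Big(\max_af_{y(v)}(\cdot,a)\Big).
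$$

> **Algorithm 1** (DQN with replay, at subsidy $\lambda$)
>
> **Input:** a buffer, a training method and an initial function $v_0$.
>
> For $t=0,1,2,\dots$
> 1. Compute the targets $y(v_t)$.
> 2. Train the network $\widehat Q_{t+1}=f_{y(v_t)}$.
> 3. Set $v_{t+1}=\Phi v_t$.

To estimate indices in $[-\Lambda,\Lambda]$, we sweep the subsidy, with one $B$ valid on the whole interval, and set

$$
\hat\lambda_t(x)=-\Lambda+\mathrm{Leb}\{\lambda\in[-\Lambda,\Lambda]:\widehat Q^\lambda_t(x,1)>\widehat Q^\lambda_t(x,0)\}. \tag{1}
$$

If the estimated advantage changes sign once, from positive to negative, this is the root sought by the slow time scale of QWINN.

### 3.2 Decoupling

Let $\mathcal W$ be a finite set. A *labelling rule* measurably assigns to every $D$ and every $w\in\mathcal W^n$ a function $c_{D,w}$ from observations to $\mathcal W$. An array $w$, computed from the buffer and the seed, is *self-consistent* if

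$$
w_i=c_{D,w}(x_i')\qquad\text{for all }i. \tag{2}
$$

Every run of DQN with finite precision has this form. Take $w_i=(v_0(x_i'),\dots,v_K(x_i'))$ and $c_{D,w}=(v_0,\dots,v_K)$. The networks are determined by $D$ and $w$, because the successors enter training only through the targets. This remains true with warm starts, minibatches, Adam, and finitely many reference states with their index updates.

Let $\mathcal P$ be a partition of $\mathcal S$ into $J$ cells of positive measure, and let $[s]$ be the cell of $s$. Define

$$
\bar p(j|u,a)=\Pr([S']=j\mid [S]=u,A=a),\qquad \eta(\mathcal P)=I((S,A);S')-I(([S],A);[S']).
$$

Mutual information is the supremum of its values over finite partitions [11]. So $\eta(\mathcal P)$ can be made arbitrarily small by refining any given partition. By ergodicity, the bounded random variable

$$
\chi_n=\sum_j\mu_n(j)\log\frac{\mu_n(j)}{\mu(j)}
$$

has $\mathbb E\chi_n\to0$. The *backup* of a function $c$ is the kernel

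$$
q^c(k|u,a)=\sum_j\bar p(j|u,a)\,\mu_n(c=k\mid j),\qquad k\in\mathcal W.
$$

If $\mu_n(j)=0$, we take the conditional law of $c$ to be uniform.

**Theorem 3.2 (Decoupling).** *Let $L=|\mathcal W|$ and let $G\ge L$ be an integer. There is a finite set $\mathcal Q$ of kernels, depending neither on $n$ nor on the labelling rule, with the following property. For either buffer, every labelling rule and every self-consistent array $w$, one can construct a random $\hat q\in\mathcal Q$ and a random $W\in\mathcal W^n$ such that:*

*(a) given $D$ and $\hat q$, the $W_i$ are independent with laws $\hat q(\cdot|[s_i],a_i)$;*

*(b) for $c=c_{D,w}$ and all $(u,a)$, the laws $\hat q(\cdot|u,a)$ and $q^c(\cdot|u,a)$ are within $L/G$ in total variation;*

*(c) the arrays satisfy*

$$
2\left(\frac{\mathbb E\,\#\{i:w_i\ne W_i\}}{n}\right)^2\le\eta(\mathcal P)+\frac LG+\mathbb E\chi_n+\frac{(JL+2)\log((n+1)(G+1))}{n}.
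$$

The proof is in Appendix A. For a fixed finite arm we can take $\eta=0$, and $\mathbb E\chi_n=O(1/n)$. With $G=n\ge L$, the expected fraction of changed labels is $O(\sqrt{L\log n/n})$. Each transition may thus reveal almost $\log_2n$ bits to the algorithm.

To use the theorem we need training to be insensitive to small changes in the labels. Write

$$
\|y\|_n=\frac1n\sum_i|y_i|,\qquad \|g\|_*=\int\max_a|g(x,a)|\,(\mu+\mu_n+\mu_n')(dx).
$$

**Definition 3.3.** A training method is *robust* if for all $B,\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, all $y,\tilde y\in[-B,B]^n$ with $\|y-\tilde y\|_n\le\delta$ satisfy $\|f_y-f_{\tilde y}\|_*\le\epsilon$.

Robustness permits interpolation (Section 4.3).

A *label model* is a law, given $(s,a)$, of a pair of uniformly bounded labels $(Y,\tilde Y)$. It does not depend on $n$. The associated *supervised experiment* keeps $D$ and draws the pairs $(Y_i,\tilde Y_i)$ independently from this law. We write $m$ and $\tilde m$ for the two regression functions.

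A sequence of functions $v$, indexed by $n$, is *reachable* if $v=\Phi^kv_0$, where $k$ is deterministic and bounded in $n$, and $v_0$ has values in $[-B,B]$ and is determined by the seed. The next lemma, proved in Appendix B, does not require the targets to be rounded.

**Lemma 3.4 (Transfer).** *Let the method be robust, let $v,\tilde v$ be reachable, and let $\epsilon>0$. For every partition with $\eta(\mathcal P)$ small enough, there is a random kernel $\hat q$ on $[-B,B]^2$ taking values in a finite set that does not depend on $n$. There are also pairs $(W_i,\tilde W_i)$, independent given $(D,\hat q)$, with laws $\hat q(\cdot|[s_i],a_i)$. Put $Y_i=r_\lambda(s_i,a_i)+\gamma W_i$ and define $\tilde Y_i$ likewise. For all large $n$, with probability at least $1-\epsilon$:*

*(i) $\|f_{y(v)}-f_Y\|_*\le\epsilon$ and $\|f_{y(\tilde v)}-f_{\tilde Y}\|_*\le\epsilon$;*

*(ii) for every $\phi$ that is $1$-Lipschitz for the $\ell_1$ distance on $[-B,B]^2$,*

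$$
\sum_{u,a}\mu(u)\Big|\hat q(\phi|u,a)-\sum_j\bar p(j|u,a)\,\mu_n(\phi(v,\tilde v)\mid j)\Big|\le\epsilon.
$$

*Moreover, suppose that a statement about $(D,Y,\tilde Y)$ and the label model holds with probability tending to one in every supervised experiment. Then it does so here, for the label model given by $\hat q$.*

### 3.3 Convergence of the target iteration

#### 3.3.1 Preliminary Considerations

We measure overfitting by the fraction of label noise that reaches the predictions. This is a local and incremental form of the tempered overfitting of Mallinar et al. [18]. We write $o_P(1)$ for a term that tends to zero in probability.

**Definition 3.5.** A method is *unbiased with overfitting coefficient $\kappa$* if the following holds in every supervised experiment. For each action $a$ and each measurable $U\subset\mathcal S$, the function $e=(f_Y-m)-(f_{\tilde Y}-\tilde m)$ satisfies

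$$
\int_Ue(x,a)\,\mu_n(dx)=o_P(1),\qquad \int_Ue(x,a)^2\mu_n(dx)\le\kappa\int_U\mathrm{Var}(Y-\tilde Y|s,a)\,\mu(ds)+o_P(1).
$$

For a method that is linear in the labels, this says that the bias vanishes and that the excess risk is locally at most $\kappa$ times the noise variance. With a trajectory buffer, the risk is measured at the stored observations.

For a uniformly bounded sequence of random functions $g$, let $[\![g]\!]$ be the least $c\ge0$ such that

$$
\int_Ug^2\,d\mu_n\le c^2\mu(U)+o_P(1)\qquad\text{for every measurable }U\subset\mathcal S.
$$

This is a seminorm by Minkowski's inequality. For a finite arm it is the largest asymptotic root mean square over the states.

The next lemma gives the cost of maximizing over two noisy predictions.

**Lemma 3.6.** *Let $0\le\kappa\le1$ and $|m_0|,|m_1|\le c$. Suppose that, for $a=0,1$,*

$$
|\mathbb EZ_a-m_a|\le\epsilon,\qquad \mathrm{sd}(Z_a)\le\sqrt{\kappa(c^2-m_a^2)}+\epsilon.
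$$

*Then $(\mathbb E\max_aZ_a^2)^{1/2}\le c\sqrt{1+\kappa}+2\epsilon$.*

*Proof.* Let $E$ be an event of probability $\alpha$. Let $g$ vanish outside $E$ and have $\mathbb Eg^2=1$, so that $(\mathbb Eg)^2\le\alpha$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[Z_ag]\le|\mathbb EZ_a||\mathbb Eg|+\mathrm{sd}(Z_a)\,\mathrm{sd}(g)\le c\sqrt{(\mathbb Eg)^2+\kappa(1-(\mathbb Eg)^2)}+\sqrt2\,\epsilon.
$$

Since $\kappa\le1$, taking the supremum over $g$ gives

$$
\|Z_a1_E\|_2\le c\sqrt{\alpha+\kappa(1-\alpha)}+\sqrt2\,\epsilon.
$$

Apply this to $Z_0$ on $\{|Z_0|\ge|Z_1|\}$ and to $Z_1$ on the complement. The two expressions under the square root add up to $1+\kappa$. The triangle inequality in $\mathbb R^2$ finishes the proof. ∎

#### 3.3.2 Contraction

**Theorem 3.7.** *Let $0\le\kappa\le1$ and $\rho=\gamma\sqrt{1+\kappa}$, and consider either buffer.*

*(a) Suppose that the method is robust, and unbiased with overfitting coefficient $\kappa$. Then for all reachable $v,\tilde v$,*

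$$
[\![\Phi v-\Phi\tilde v]\!]\le\rho\,[\![v-\tilde v]\!]. \tag{3}
$$

*In particular, if $\rho<1$, then for every reachable $v_0$ and every fixed $t$,*

$$
[\![v_{t+1}-v_t]\!]\le2B\rho^t,\qquad [\![v_t-V^*_\lambda]\!]\le2B\rho^t+\frac{[\![\Phi V^*_\lambda-V^*_\lambda]\!]}{1-\rho}. \tag{4}
$$

*(b) If $\rho\ge1$, there are a finite arm, a method satisfying the hypotheses of (a), a level $B$ and a deterministic $v_0$ such that $[\![v_{t+1}-v_t]\!]\ge1$ for every $t$.*

*Proof.* Put $c=[\![v-\tilde v]\!]$, and fix $U$ and $\epsilon>0$. Apply Lemma 3.4 with a partition for which $U$ is a union of cells, up to a null set. Let

$$
Z_a(x)=f_Y(x,a)-f_{\tilde Y}(x,a),\qquad \phi(w,\tilde w)=(w-\tilde w)^2.
$$

The rewards cancel in $Y-\tilde Y$, so its conditional mean and variance are constant on each cell $u$ for each action. Its conditional second moment is $\gamma^2\hat q(\phi|u,a)$. By the last part of Lemma 3.4, the estimates of Definition 3.5 hold on each cell. Lemma 3.6, applied under $\mu_n(\cdot|u)$, gives

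$$
\mu_n\big(\max_aZ_a^2\mid u\big)\le\rho^2\max_a\hat q(\phi|u,a)+o_P(1).
$$

We work on the event where (i) and (ii) hold. On every cell, $\mu_n(\phi(v,\tilde v)|j)\le c^2+o_P(1)$. The function $\phi$ is $4B$-Lipschitz. Summing over the cells of $U$ and using (ii),

$$
\int_U\max_aZ_a^2\,d\mu_n\le\rho^2\big(c^2\mu(U)+4B\epsilon\big)+o_P(1).
$$

By (i), $|\Phi v-\Phi\tilde v|\le\max_a|Z_a|+h$, where $h\ge0$ and $\mu_n(h)\le2\epsilon$. The left side is at most $2B$, so its square is at most $\max_aZ_a^2+4Bh$. Hence, with probability at least $1-\epsilon$ for large $n$,

$$
\int_U(\Phi v-\Phi\tilde v)^2d\mu_n\le\rho^2c^2\mu(U)+(4\rho^2+8)B\epsilon+o_P(1).
$$

As $\epsilon$ is arbitrary, (3) follows. Applying (3) to the pairs $(v_{t+1},v_t)$ and $(v_t,V^*_\lambda)$ gives (4). Part (b) is proved in Section 4.1. ∎

#### 3.3.3 Observations and Practical Implications

The tolerable amount of overfitting is $\kappa<\gamma^{-2}-1$. This is about $0.23$ for $\gamma=0.9$ and about $0.02$ for $\gamma=0.99$. It does not depend on the number of states, on how rarely they are visited, or on the mixing time. Those quantities affect only how large the buffer must be.

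The last numerator in (4) is the error of a single fit to ideal targets. Bootstrapping and reuse of the buffer together enlarge that error by at most a factor $1/(1-\rho)$.

Only the number of updates *per buffer* has to be bounded. Suppose that $\rho<1$ and that an independent buffer is replaced by a fresh one after every $K$ updates. The function in use when a buffer arrives is independent of it and can be counted as part of the seed. Every iterate is then reachable for the buffer to which it is applied. Using (3) for the last $k$ updates and letting $k\to\infty$, we obtain

$$
[\![v_{t(n)}-V^*_\lambda]\!]\le\frac{[\![\Phi V^*_\lambda-V^*_\lambda]\!]}{1-\rho}\qquad\text{for every deterministic sequence }t(n)\to\infty.
$$

### 3.4 Networks that memorize

We call a method *consistent* if $\int\max_a|f_Y-m|\,d\mu=o_P(1)$ in every supervised experiment. We say that it *memorizes benignly* if it also has two further properties:

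- with probability tending to one, $f_y(x_i,a_i)=y_i$ for all $y$ and $i$;
- in every supervised experiment, $\frac1n\sum_i|f_Y(x_i,1-a_i)-m(s_i,1-a_i)|=o_P(1)$.

On a trajectory, each successor except the last is also a training input. For the action that was taken there, such a network remembers what happened next. For the other action it reports an average. The maximum in the target therefore chooses with hindsight.

To make this precise, let $\omega=(s_1,a_1,s_2,a_2,\dots)$ be a path under random exploration and let $\theta$ be the shift. Set $H_0=0$ and

$$
\begin{aligned}
Q^\sharp_{t+1}(s,a)&=r_\lambda(s,a)+\gamma\,\mathbb E[H_t(\theta\omega)\mid s_1=s,a_1=a],\\
H_{t+1}(\omega)&=\max\{r_\lambda(s_1,a_1)+\gamma H_t(\theta\omega),\ Q^\sharp_{t+1}(s_1,1-a_1)\}.
\end{aligned}\tag{5}
$$

The map $H_t\mapsto H_{t+1}$ is a $\gamma$-contraction in the supremum norm and preserves the bound $B$. Hence $Q^\sharp_t$ is within $B\gamma^t$ of a limit $Q^\sharp_\lambda$.

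Let $Q_t$ be the iterates of exact value iteration from zero, and let $\bar H_t(s)=\mathbb E[H_t|s_1=s]$. Jensen's inequality gives $\bar H_t\ge\max_aQ^\sharp_t(\cdot,a)$. By induction $Q^\sharp_t\ge Q_t$, and so $Q^\sharp_\lambda\ge Q^*_\lambda$.

**Theorem 3.8.** *Let the method be robust, let $v_0=0$, and fix $t\ge1$.*

*(a) If the buffer is independent and the method is consistent, then $\int\max_a|\widehat Q_t-Q_t|\,d\mu=o_P(1)$. If in addition the arm is indexable with $|\lambda(s)|\le\Lambda$, then*

$$
\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\int|\hat\lambda_t(x)-\lambda(s)|\,\mu(dx)=0.
$$

*(b) If the buffer is a trajectory and the method memorizes benignly, then $\int\max_a|\widehat Q_t-Q^\sharp_t|\,d\mu=o_P(1)$.*

*Proof.* We first treat one update. Let $v$ be reachable. Suppose that there is a fixed $\bar v:\mathcal S\to[-B,B]$ such that

$$
\int_Uv\,d\mu_n=\int_U\bar v\,d\mu+o_P(1)\qquad\text{for every }U. \tag{6}
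$$

We claim that $f_{y(v)}$ converges in $L^1(\mu)$, in probability, to $T\bar v=r_\lambda+\gamma\int\bar v\,dp$. In case (b), we claim that it also converges in mean over the pairs $(x_i,1-a_i)$.

Apply Lemma 3.4 with $\phi(w,\tilde w)=w$, and put

$$
\tilde p(\cdot|s,a)=\sum_j\bar p(j|[s],a)\,\mu(\cdot|j). \tag{7}
$$

By (ii) and (6), the regression function $m$ of $Y$ is within $\epsilon+o_P(1)$ of $r_\lambda+\gamma\int\bar v\,d\tilde p$, in $L^1(\mu)$ summed over the actions. The mean relative entropy of $p(\cdot|S,A)$ with respect to $\tilde p(\cdot|S,A)$ is $\eta(\mathcal P)$. By Pinsker's inequality, replacing $\tilde p$ by $p$ costs at most $B\sqrt{2\eta(\mathcal P)}/b_{\min}$.

There are finitely many possible functions $m$, so the ergodic theorem gives the same bound on $m-T\bar v$ under $\mu_n$. The supervised hypotheses show that $f_Y$ is close to $m$, and (i) shows that $f_{y(v)}$ is close to $f_Y$. Since $\epsilon$ and $\eta(\mathcal P)$ can be arbitrarily small, the claim follows.

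For (a), induction on $t$ gives the first statement. Next, $|\hat\lambda_t(x)-\lambda(s)|$ is at most the measure of the subsidies at which the estimated advantage has the wrong sign. Since $\|Q_t-Q^*_\lambda\|_\infty\le B\gamma^t$, the upper limit in $n$ of the expected error is at most

$$
\int_{-\Lambda}^\Lambda\mu\{|\Delta_\lambda|\le2B\gamma^t\}\,d\lambda.
$$

This tends to zero by indexability and dominated convergence.

For (b), number the transitions in time order, and let $\omega$ be the path that produced them. We prove by induction that

$$
\frac1n\sum_{k\le n}|v_t(x_k)-H_t(\theta^{k-1}\omega)|=o_P(1). \tag{8}
$$

This is true for $t=0$. Given (8), the ergodic theorem yields (6) with $\bar v=\bar H_t$. The Markov property gives $T\bar H_t=Q^\sharp_{t+1}$. By the claim, $\widehat Q_{t+1}$ converges to $Q^\sharp_{t+1}$ in $L^1(\mu)$ and at the actions not taken. At the actions taken, interpolation gives

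$$
\widehat Q_{t+1}(x_k,a_k)=r_\lambda(s_k,a_k)+\gamma v_t(x_{k+1}).
$$

Taking maxima and comparing with (5) proves (8) for $t+1$. The last transition contributes at most $2B/n$. ∎

## 4 Examples

### 4.1 Oscillation problem

We prove Theorem 3.7(b). Let $\rho\ge1$, which forces $\kappa>0$. Let $\xi$ be a fair random sign. For a finite arm, let $\hat m(s,a)$ and $\hat\sigma(s,a)$ be the empirical mean and standard deviation of the labels at $(s,a)$. Consider the method

$$
f_y(s,\xi,a)=\hat m(s,a)+\sqrt\kappa\,(-1)^a\xi\,\hat\sigma(s,a).
$$

The standard deviation is a seminorm, and each pair $(s,a)$ occupies a positive fraction of the buffer. The method is therefore robust, and unbiased with coefficient $\kappa$, for either buffer.

The arm has four states $(e,\mathrm{hi})$ and $(e,\mathrm{lo})$, with $e\in\{+,-\}$. The actions have no effect and $\lambda=0$. The reward is $0$ in the high states and $-1$ in the low states. From $(e,\cdot)$ the arm moves to $(e,\mathrm{lo})$ with probability $\vartheta$, and otherwise to $(-e,\mathrm{hi})$. Choose $\vartheta$ and $\beta$ by

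$$
1-2\vartheta=\frac1{\sqrt{1+\kappa}},\qquad \beta=\sqrt{\kappa\vartheta(1-\vartheta)}=\frac{\kappa}{2\sqrt{1+\kappa}}.
$$

By the law of large numbers and induction, $v_t$ converges as $n\to\infty$ to a function of $s$ alone. As long as clipping is inactive, its new value is the mean of the target plus $\sqrt\kappa$ times its standard deviation.

Suppose that $v(e,\mathrm{hi})=u_e$ and $v(e,\mathrm{lo})=u_e-1$. The update preserves this form and gives

$$
u_e^{\rm new}=\gamma\big(u_{-e}-\vartheta g_e+\beta|g_e|\big),\qquad g_e=u_{-e}-u_e+1.
$$

Let $d=u_+-u_-$. When $|d|\ge1$,

$$
d^{\rm new}=-\gamma\big((1-2\vartheta)|d|+2\beta\big)\,\mathrm{sign}(d).
$$

Since $1-2\vartheta+2\beta=\sqrt{1+\kappa}$, we get $|d^{\rm new}|\ge\rho\ge1$.

Start from $u_+=1$ and $u_-=0$. Then $d_t$ alternates in sign and $|d_t|\ge1$, so $[\![v_{t+1}-v_t]\!]\ge1$. The same recursions give $|d_t|\le1/(1-\gamma)$ and $|u_e|\le2/(1-\gamma)^2$. Clipping is therefore inactive for $B\ge3/(1-\gamma)^2$. ∎

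### 4.2 Least squares with irrelevant features

The preceding method was designed to attain the threshold. Ordinary least squares fails within a constant factor of it.

Take an independent buffer, $b(0)=b(1)=1/2$ and $\lambda=0$. The arm has states $0$ and $1$, has reward $r(s,a)=s$, and switches state with probability $\vartheta$ under either action. In state $1$ the observation includes $\xi\sim N(0,I_d)$, and in state $0$ there are no extra features. For each $(s,a)$ we fit an affine function by least squares. Let $d/(n/4-d)\to\kappa\in(0,1]$.

We use standard facts about Gaussian designs [12, 17]. The extreme singular values of the design are of order $\sqrt n$, and the norm of the matrix of successor features is $O(\sqrt n)$. So the method is robust. In a supervised experiment, the intercept converges to the mean label, and the squared norm of the slope converges to $\kappa$ times the label variance. By linearity, the method is unbiased with coefficient $\kappa$. By rotation invariance, the slopes for the two actions are asymptotically orthogonal.

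Lemma 3.4, applied to the first two moments of the labels, now determines the iterates from $v_0=0$ by induction. In state $1$, the two predictions have the limiting law of

$$
(m_t+\sigma_tg_0,\ m_t+\sigma_tg_1),
$$

where $g_0,g_1$ are independent standard Gaussians. Here $m_{t+1}$ is the limiting mean of $1+\gamma v_t(x')$ over a fresh transition from state $1$, and $\sigma^2_{t+1}$ is $\kappa$ times its limiting variance. In state $0$, the prediction is the mean target.

For fixed $t$, let $B\to\infty$ in this recursion, so that clipping disappears. Let $z_t$ be the mean of $v_t$ in state $1$ minus its value in state $0$. The variance of the target is at least $\gamma^2\vartheta(1-\vartheta)z_t^2$, and $\mathbb E\max(g_0,g_1)=1/\sqrt\pi$. Hence, for $\vartheta\le1/2$,

$$
z_{t+1}\ge1+\gamma\Big(1-2\vartheta+\sqrt{\kappa\vartheta(1-\vartheta)/\pi}\Big)z_t.
$$

The maximum of the bracket over $\vartheta$ is $\sqrt{1+\kappa/(4\pi)}$. For that $\vartheta$, the limiting values grow without bound whenever $\gamma^2(1+\kappa/(4\pi))\ge1$. This happens although the function class contains the exact Bellman backup of each of its members.

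### 4.3 Wide ReLU networks

Let the arm be finite and irreducible. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$ with $d\ge n^3$, and feed the network $(e_s,\xi)/\sqrt2$, where $e_s$ is the one-hot code of $s$.

Consider an infinitely wide, fully connected ReLU network of any fixed depth, in the neural tangent regime, trained to convergence from the zero function. It performs kernel interpolation separately for each action [21]. On unit vectors the kernel is $\psi(\langle\cdot,\cdot\rangle)$, where $\psi$ is a nonconstant power series with nonnegative summable coefficients [6]. We check that this method is robust and memorizes benignly.

Put $\zeta=C\sqrt{\log n/d}$ for a large constant $C$, so that $n\zeta\to0$. With probability tending to one, the feature vectors from distinct visits have inner products at most $\zeta$ in absolute value. The Gram matrix for one action then has entries

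$$
\Psi_{s_is_j}+c_0\,1\{i=j\}+O(\zeta),\qquad \Psi_{ss'}=\psi\big(\tfrac121\{s=s'\}\big),\quad c_0=\psi(1)-\psi(\tfrac12)>0.
$$

The matrix $\Psi$ is positive definite. For labels in $[-B,B]$, the interpolation coefficients $\alpha$ therefore satisfy $\|\alpha\|_2=O(\sqrt n)$ and $\|\alpha\|_1=O(n)$.

Let $n_s$ be the number of inputs with state $s$ and the given action. Let $\alpha_s^+$ be the sum of their coefficients and $\bar y_s$ their mean label. Averaging the interpolation equations gives

$$
(\Psi\alpha^+)_s+c_0\,\alpha^+_s/n_s=\bar y_s+o(1).
$$

Thus $\alpha^+=O(1)$ and $(\Psi\alpha^+)_s=\bar y_s+o(1)$, uniformly in the labels.

The prediction is therefore $\bar y_s+o(1)$ at every observation whose features have inner products at most $\zeta$ in absolute value with those of the training inputs. The remaining observations have $\mu$-measure at most $n^{-2}$, and predictions there are $O(n)$. Up to $o(1)$ in $\|\cdot\|_*$, the network returns $y_i$ at $(x_i,a_i)$ and the mean label of $(s,a)$ elsewhere. Both parts of Theorem 3.8 apply.

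### 4.4 Lottery problem

The arm has six states $g,h,\ell,o,+,-$. At each step it jumps to a uniformly chosen state with probability $\delta$. Otherwise it moves as follows.

| State | Passive action leads to | Active action leads to | Reward |
|---|---|---|---|
| $g$ | $o$ | $\ell$ | $0$ |
| $h$ | $o$ | $o$ | $1$ if active, $0$ if passive |
| $\ell$ | $+$ or $-$, equally likely | $+$ or $-$, equally likely | $0$ |
| $o$ | $o$ | $o$ | $0$ |
| $\pm$ | $\pm$ | $\pm$ | $\pm1$ |

The lottery is fair, so $V^*_\lambda(\ell)=V^*_\lambda(o)$. The arm is indexable, with $\lambda(h)=1$ and all other indices equal to $0$.

We solve (5) at $\delta=0$. Put $z=\gamma/(1-\gamma)$ and $u=\lambda_+/(1-\gamma)$. The fixed point $H$ equals $u$ in state $o$ and $u\pm1/(1-\gamma)$ in the states $\pm$. In state $\ell$, let $Z=\pm z$ according to the next state. Then

$$
H=\gamma u+\max(\lambda+Z,0)\ \text{ if }a_1=0,\qquad H=\gamma u+\max(Z,\lambda)\ \text{ if }a_1=1.
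$$

In both cases the mean is $u+(z-|\lambda|)_+/2$. Consequently,

$$
Q^\sharp_\lambda(g,1)-Q^\sharp_\lambda(g,0)=-\lambda+\frac\gamma2(z-|\lambda|)_+.
$$

This is strictly decreasing in $\lambda$ and vanishes at

$$
\lambda^\sharp(g)=\frac{\gamma^2}{(2+\gamma)(1-\gamma)}.
$$

The advantage in state $h$ remains $1-\lambda$.

Each $Q^\sharp_t$ is continuous in $\delta$ and the convergence in $t$ is uniform, so $Q^\sharp_\lambda$ is continuous in $\delta$. For $\delta>0$ the arm satisfies Assumption 3.1. Take $\Lambda\ge\max(1,\lambda^\sharp(g))$ and apply Theorem 3.8(b), with dominated convergence in (1). Letting $n\to\infty$, then $t\to\infty$, and then $\delta\to0$, the learned indices of $g$ and $h$ converge in mean to $\lambda^\sharp(g)$ and $1$.

For $\gamma=0.9$ we have $\lambda^\sharp(g)\approx2.79$, while the true index is $0$. For small $\delta>0$, the networks of Section 4.3 rank $g$ and $h$ correctly when trained on independent transitions. They rank them in the opposite order when trained on a trajectory of the same arm.

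## 5 Conclusions

For a large buffer reused a bounded number of times, and under Assumption 3.1, DQN with a robust training method reduces to supervised learning with independent labels. For unbiased methods with overfitting coefficient $\kappa\le1$, this gives the optimal condition $\gamma^2(1+\kappa)<1$ for contraction of the target map. It also shows that good generalization is not enough to learn Whittle indices from a trajectory, since a network that memorizes overvalues states that lead to uncertain outcomes. This effect requires distinct observations, and does not arise in small arms whose inputs repeat.

Several questions remain open. We have not established robustness or computed $\kappa$ for finite networks with trained features. Definition 3.5 excludes persistent approximation error. We have also not treated unlimited reuse of a single buffer.

## Appendix A. Proof of Theorem 3.2

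We use two known results.

- **Types** [11, Theorem 11.1.4]. Let $\nu$ be a law on $k$ symbols whose masses are multiples of $1/n$. Then $n$ independent draws from $\nu$ have empirical law exactly $\nu$ with probability at least $(n+1)^{-k}$.
- **Marton's inequality** [19; 24, Chapter 8]. Let $\nu$ be a product law on $\mathcal W^n$ and let $P$ be any law on $\mathcal W^n$. They have a coupling in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P\|\nu)/(2n)}$.

The main observation is that fixing $D$ and a candidate array $w$ fixes the function $c_{D,w}$, however it is computed. The probability of (2) can then be bounded directly.

**Step 1: the finite set of kernels.** For a law $\varrho$ on $\mathcal W$, let $\hat\varrho(k)$ be proportional to $\lfloor G\varrho(k)\rfloor+1$. The normalizing constant is at most $G+L$. Hence

$$
\varrho\le(1+L/G)\hat\varrho,\qquad \hat\varrho\ge1/(G+L),
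$$

and $\hat\varrho$ takes at most $(G+1)^L$ values.

Define $\hat q=\hat q_{D,w}$ by applying this rounding to each law $\mu_n(c=\cdot\,|j)$ in the definition of $q^c$, with $c=c_{D,w}$. The set $\mathcal Q$ of all kernels that such rounding can produce has at most $(G+1)^{JL}$ elements. Moreover,

$$
q^c\le(1+L/G)\hat q,\qquad \hat q\ge1/(G+L). \tag{9}
$$

This proves (b). Write $\hat q^{\otimes}(w)=\prod_i\hat q(w_i|[s_i],a_i)$.

**Step 2: a coarser arm.** Let $\mathbb P$ be the law of the buffer and the seed. Let $\tilde{\mathbb P}$ be their law when $p$ is replaced by the kernel $\tilde p$ of (7). We have

$$
\mathbb E\,\mathrm{KL}\big(p(\cdot|S,A)\,\|\,\tilde p(\cdot|S,A)\big)=\mathbb E\log\frac{dp(\cdot|S,A)}{d\mu}(S')-\mathbb E\log\frac{\bar p([S']|[S],A)}{\mu([S'])}=\eta(\mathcal P).
$$

By stationarity and the chain rule, $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le n\eta(\mathcal P)$ for either buffer.

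**Step 3: the probability of self-consistency.** Let $\mathbb P_0$ be the law of $D$ when the inputs are independent with law $\mu\otimes b$. We claim that for each fixed $w\in\mathcal W^n$,

$$
\tilde{\mathbb P}\big(dD,\ w\text{ satisfies (2)}\big)\le e^{R}\,\hat q^\otimes(w)\,\mathbb P_0(dD), \tag{10}
$$

where

$$
R=n\chi_n+nL/G+(JL+2)\log(n+1)+2\log(G+1).
$$

For an independent buffer, the left side of (10) equals $\prod_iq^c(w_i|[s_i],a_i)\,\mathbb P_0(dD)$. So (10) follows from (9).

For a trajectory, describe the time order by the position $i_*$ of the last transition and a cyclic permutation $\sigma$. Here $x_i'=x_{\sigma(i)}$ for $i\ne i_*$, and $\sigma(i_*)$ is the position of the first transition. Each of the $n!$ orders has probability $1/n!$. We drop the condition in (2) at $i_*$ and extend the sum from cyclic permutations to all permutations. The density of the left side of (10) with respect to $\mathbb P_0$ is then at most

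$$
\sum_{i_*=1}^n\ \frac1{n!}\sum_\sigma\ \prod_{i\ne i_*}\frac{\bar p([s_{\sigma(i)}]\,|\,[s_i],a_i)}{\mu([s_{\sigma(i)}])}\,1\{c(x_{\sigma(i)})=w_i\}.
$$

Replacing $\mu$ by $\mu_n$ in the denominators costs the factor

$$
\prod_{i\ne i_*}\frac{\mu_n([s_{\sigma(i)}])}{\mu([s_{\sigma(i)}])}=e^{n\chi_n}\,\frac{\mu([s_{\sigma(i_*)}])}{\mu_n([s_{\sigma(i_*)}])}\le n\,e^{n\chi_n}.
$$

The remaining product depends on $\sigma$ only through the sequence of symbols $([s_{\sigma(i)}],c(x_{\sigma(i)}))$. There are at most $JL$ symbols. For a uniform $\sigma$, this sequence has the law of the symbols of $n$ independent draws from $\mu_n$, conditioned on having exactly the counts found in the buffer. By the bound on types, removing the conditioning costs at most a factor $(n+1)^{JL}$.

With independent draws the expectation factorizes, and its $i$th factor is

$$
\int\frac{\bar p([s]\,|\,[s_i],a_i)}{\mu_n([s])}\,1\{c(x)=w_i\}\,\mu_n(dx)\le q^c(w_i|[s_i],a_i).
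$$

By (9), the product over $i\ne i_*$ is at most $e^{nL/G}(G+L)\hat q^\otimes(w)$. Summing over $i_*$ and using $G+L\le(G+1)^2$ proves (10).

**Step 4: entropy.** Now let $w$ be the actual array. Write the law of $(D,w)$ under $\mathbb P$ as $g(D)P(w|D)\,\mathbb P_0(dD)$. The density $g$ exists, and

$$
0\le\mathbb E\log g\le n\,I((S,A);S')<\infty.
$$

The law $\mathbb P$ is carried by the event that $w$ is self-consistent. Restricting $\tilde{\mathbb P}$ to that event therefore leaves $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ unchanged. The image of the restricted measure under $(D,w)$ is bounded by the right side of (10). The data-processing inequality, which holds for finite measures, gives

$$
n\eta(\mathcal P)\ge\mathbb E\log g+\mathbb E\log\frac{P(w|D)}{\hat q^\otimes(w)}-\mathbb ER.
$$

Since $\hat q$ is a function of $(D,w)$, we have $P(w|D,\hat q)=P(w|D)/P(\hat q|D)$. The conditional entropy of $\hat q$ is at most $\log|\mathcal Q|$. Therefore

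$$
\mathbb E\,\mathrm{KL}\big(P(\cdot|D,\hat q)\,\|\,\hat q^\otimes\big)\le n\eta(\mathcal P)+\mathbb ER+JL\log(G+1). \tag{11}
$$

**Step 5: the coupling.** For each value of $(D,\hat q)$, couple $P(\cdot|D,\hat q)$ with the product law $\hat q^\otimes$ by Marton's inequality. Draw $W$ from this coupling, conditionally on $w$. Then (a) holds by construction, and (c) follows from (11) and Jensen's inequality. ∎

## Appendix B. Proof of Lemma 3.4

Let $K$ bound the number of updates that produce $v$ and $\tilde v$. Repeat both runs on the same buffer, rounding the initial function and every iterate to a finite grid in $[-B,B]$ of mesh $\tau$. Write $v_k^\tau$ for the rounded iterates, and $v^\tau,\tilde v^\tau$ for the final ones.

For functions of $x$ alone, $\|\cdot\|_*$ is the norm of $L^1(\mu+\mu_n+\mu_n')$. We have $\|v_0-v_0^\tau\|_*\le3\tau$ and

$$
\|y(v_k)-y(v_k^\tau)\|_n\le\|v_k-v_k^\tau\|_*,\qquad \|v_{k+1}-v^\tau_{k+1}\|_*\le\|f_{y(v_k)}-f_{y(v_k^\tau)}\|_*+3\tau.
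$$

Apply robustness at most $K$ times. For each $\epsilon'>0$ there is then a mesh $\tau$ such that, with probability tending to one,

$$
\|v-v^\tau\|_*+\|\tilde v-\tilde v^\tau\|_*\le\epsilon'. \tag{12}
$$

The values of all the rounded functions at the successors form a self-consistent array over a fixed finite alphabet. Apply Theorem 3.2 to it, and keep the two coordinates that correspond to $v^\tau$ and $\tilde v^\tau$. This defines $\hat q$ and $(W,\tilde W)$.

Suppose that $\eta(\mathcal P)$ is small, and take first $G$ and then $n$ large. By Theorem 3.2(c) and Markov's inequality, at most a fraction $\epsilon'$ of the labels is changed, with probability at least $1-\epsilon/2$. Together with (12), this gives $\|y(v)-Y\|_n\le(1+2B)\epsilon'$, and likewise for $\tilde v$. For small $\epsilon'$, robustness gives (i).

For (ii), the oscillation of $\phi$ is at most $4B$. By Theorem 3.2(b), the sum in (ii) is at most $8BL/G$ when $(v,\tilde v)$ is replaced by $(v^\tau,\tilde v^\tau)$. Put $h=|v-v^\tau|+|\tilde v-\tilde v^\tau|$. Undoing the replacement costs at most

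$$
\sum_{u,a}\mu(u)\sum_j\bar p(j|u,a)\,\mu_n(h|j)\le\frac1{b_{\min}}\sum_j\mu(j)\,\mu_n(h|j)\le\frac{2\epsilon'}{b_{\min}}.
$$

The first inequality is stationarity. The second holds with probability tending to one, by (12) and because $\mu_n(j)\to\mu(j)$ for every cell. Taking $\epsilon'$ small and $G$ large proves (ii).

Finally, let $E_q$ be the set of $(D,Y,\tilde Y)$ on which the given statement fails for the label model $q$. Let $\Pr_q$ denote the corresponding supervised experiment. By Theorem 3.2(a),

$$
\Pr\big((D,Y,\tilde Y)\in E_{\hat q}\big)=\sum_q\mathbb E\big[\Pr(\hat q=q\,|D)\,{\Pr}_q(E_q|D)\big]\le\sum_q{\Pr}_q(E_q).
$$

The sum runs over a fixed finite set and each term tends to zero. ∎
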